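\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title[Dykstra splitting for weakly convex functions]{Dykstra splitting for the sum of weakly convex functions: exact thresholds for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dykstra's splitting minimizes a quadratic plus a sum of convex functions without any constraint qualification. We prove that the same iteration converges for weakly convex functions, and determine how much nonconvexity it tolerates. If the $i$th function is $\rho_i$-weakly convex and is visited at least once every $\tau_i$ steps, possibly together with other functions, the condition is $\sum_i\rho_i\tau_i<1$. For $r$ functions with a common modulus $\rho$, the condition is $\rho<\sin^2(\pi/2r)$ in cyclic order and $\rho<1/r$ in uniformly random order. None of the three conditions can be relaxed. Convergence is in norm, in any Hilbert space, and no dual solution needs to exist.
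\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In what follows, $X$ is a real Hilbert space and $r\geq2$. We study the problem
\begin{equation}
\min_{x\in X}\ \frac12\|x-x_0\|^2+\sum_{i=1}^r h_i(x),\label{eq:main}
\end{equation}
where each $h_i:X\to\mathbb{R}\cup\{\infty\}$ is $\rho_i$-weakly convex. This means that $\rho_i\geq0$ and that $h_i+\frac{\rho_i}{2}\|\cdot\|^2$ is closed, proper and convex. Our goal is to decide for which moduli $\rho_i$ Dykstra's splitting solves \eqref{eq:main}.

\subsection{Dykstra's algorithm and Dykstra's splitting}

When the $h_i$ are indicator functions of closed convex sets, \eqref{eq:main} asks for the projection of $x_0$ onto their intersection. Dykstra's algorithm \cite{Dyk83} finds it by projecting onto the individual sets, and needs no constraint qualification \cite{BD86}. It was identified with block coordinate ascent on the dual in \cite{Han88,GM89}, and noncyclic orders were studied in \cite{HD97}. Replacing projections by proximal mappings gives Dykstra's splitting. For convex $h_i$, this was analyzed under constraint qualifications in \cite{Han89,Tse93}, and without them in \cite{BC08} (for $r=2$) and \cite{Com09} (in parallel form).

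Our starting point is Pang's theorem \cite[Theorem 2.10]{Pan17}. It gives convergence in finite dimensions for any number of closed convex functions whose domains have a common point. The order may change from cycle to cycle, several functions may be treated in one step, and supporting halfspace and quadratic programming (SHQP) steps may be inserted. The dual variables are assumed to be $O(\sqrt n)$ in the $n$th cycle. Later work covers distributed versions \cite{Pan18}, and rates under regularity conditions for random \cite{NF19} and cyclic \cite{WP23} orders. All of these results assume convexity, which is what makes each step an ascent step for the dual.

\subsection{Splitting methods for weakly convex functions}

Weakly convex functions include the functions with a Lipschitz gradient and several common nonconvex sparsity penalties. Problem \eqref{eq:main} stays strongly convex as long as $\sum_i\rho_i<1$. Douglas--Rachford type methods for two functions in such a situation are given in \cite{GHY17,DP18}. Incremental methods for smooth nonconvex summands are given in \cite{Sha16,LTP19}. If the moduli are known, one can also move part of the quadratic into each $h_i$ and apply the convex theory to the different iteration that results.

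We ask about the unmodified iteration, which calls the proximal mappings of the $h_i$ and never sees the moduli. It is no longer a dual ascent method, and we shall see that it can cycle on a strongly convex problem. We know of no earlier convergence theorem for it with general weakly convex functions.

\subsection{Contributions of this paper}

We prove that the iterates converge in norm to the minimizer, with no constraint qualification, in three situations.
\begin{itemize}
\item[(A)] The order and the blocks are arbitrary, $h_i$ is visited at least once every $\tau_i$ steps, and $\sum_i\rho_i\tau_i<1$ (Theorem \ref{thm:general}). Pang's theorem is the case where every $\rho_i$ is zero. For all data $(\rho_i,\tau_i)$ violating the inequality, adding convex functions produces a periodic run on the real line (Proposition \ref{prop:sharp}).
\item[(B)] The order is cyclic and all moduli are less than $\sin^2(\pi/2r)$. At this value there is a periodic run in the plane (Theorem \ref{thm:cyclic}).
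\item[(C)] The order is uniformly random and all moduli are less than $1/r$. Convergence is then almost sure. At the value $1/r$, the problem can be unbounded below (Theorem \ref{thm:random}).
\end{itemize}
So the tolerated nonconvexity is about $\pi^2/(4r^2)$ in cyclic order, while random order covers the whole range in which the moduli guarantee strong convexity. We do not determine the exact region of unequal moduli for the orders in (B) and (C). Like \cite{Pan17}, we need a growth condition in (A) when a step treats several functions. Our weaker form of that condition and the passage to Hilbert space are routine.

Several ideas are borrowed. The identification of the limit in Proposition \ref{prop:summable} follows \cite{BD86,GM89,Pan17}. Adding recent squared steps to a potential, as we do for (A), is standard for asynchronous methods \cite{SHY17}. For (B), we combine two inequalities and test the result in the frequency domain. This is the multiplier method of \cite{ZF68}, used in optimization in \cite{LRP16}. For (C), we use a potential of the kind found in \cite{Def16,Sha16}, and compare with a past iterate as in \cite{SZ13}.

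\subsection{Notation}

The indicator function of $C$ is $\delta_C$, and $g^*$ is the conjugate of $g$. The space $X^r$ has the norm $\|z\|^2=\sum_i\|z_i\|^2$. We write
\[
g_i:=h_i+\tfrac{\rho_i}{2}\|\cdot\|^2\qquad\text{and}\qquad\partial h_i(x):=\partial g_i(x)-\rho_ix.
\]
Thus $z\in\partial h_i(y)$ exactly when $h_i(y)$ is finite and
\begin{equation}
h_i(x)\geq h_i(y)+\langle z,x-y\rangle-\tfrac{\rho_i}{2}\|x-y\|^2\quad\text{for all }x\in X.\label{eq:minorant}
\end{equation}

\section{Dykstra splitting for the sum of weakly convex functions}

We consider \eqref{eq:main} under the standing conditions
\begin{itemize}
\item[(A1)] $\mu:=1-\sum_{i=1}^r\rho_i>0$, and
\item[(A2)] the domains of the $h_i$ have a common point.
\end{itemize}
The objective is then closed, proper and $\mu$-strongly convex. Let $x^*$ be its minimizer and $\alpha$ its minimum value.

\subsection{Algorithm description and commentary}

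\begin{alg}\label{alg}(Dykstra's splitting)

01\quad Choose $z^0\in X^r$, and set $x^0=x_0-\sum_iz_i^0$.

02\quad For $k=1,2,\dots$

03\qquad Choose a nonempty block $S_k\subset\{1,\dots,r\}$.

04\qquad Keep $z_i^k=z_i^{k-1}$ for $i\notin S_k$.

05\qquad Find $x^k$ and $\{z_i^k\}_{i\in S_k}$ such that
\begin{equation}
x^k=x_0-\sum_{i=1}^rz_i^k\quad\text{and}\quad z_i^k\in\partial h_i(x^k)\text{ for all }i\in S_k.\label{eq:step}
\end{equation}

06\quad End For
\end{alg}

For convex functions, \eqref{eq:step} is the optimality condition for the dual block maximization in \cite[Algorithm 2.1]{Pan17}. The SHQP steps of that algorithm are treated in Remark \ref{rem:shqp}. If $S_k=\{i\}$, then since $\rho_i<1$, \eqref{eq:step} has the unique solution
\begin{equation}
x^k=\prox_{h_i}(x^{k-1}+z_i^{k-1}),\qquad z_i^k=z_i^{k-1}+x^{k-1}-x^k,\label{eq:single}
\end{equation}
where $\prox_{h_i}(v)$ is the minimizer of $h_i+\frac12\|\cdot-v\|^2$.

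Let $p(k,i)$ be the last $m\leq k$ with $i\in S_m$, or $0$ if there is none. Define
\[
d_k:=x^k-x^{k-1},\qquad y_i^k:=x^{p(k,i)},\qquad R_k:=\sum_{i=1}^r\|y_i^k-x^k\|^2.
\]
Let $k_0$ be the first step by which every index has been used. For $k\geq k_0$ we have $z_i^k\in\partial h_i(y_i^k)$ for all $i$. By \eqref{eq:minorant}, the number
\[
F_k:=\min_x\Big\{\tfrac12\|x-x_0\|^2+\sum_i\big[h_i(y_i^k)+\langle z_i^k,x-y_i^k\rangle-\tfrac{\rho_i}{2}\|x-y_i^k\|^2\big]\Big\}
\]
is then a lower bound for $\alpha$. In the convex case it is the dual objective value at $z^k$. We say that the algorithm \emph{converges} if
\[
\sum_k\|d_k\|^2<\infty,\qquad\|x^k-x^*\|\to0,\qquad\text{and}\qquad F_k\to\alpha.
\]

\begin{rem}\label{rem:normal}(Normalization)
Replace $x_0$ by $x_0-x^*$ and $h_i$ by $h_i(\cdot+x^*)-h_i(x^*)$. This translates the $x^k$ and changes neither $z^k$ nor $\alpha-F_k$. So in all convergence proofs we assume that $x^*=0$ and $h_i(0)=0$. The equality $g_i(0)=0$ and the optimality of $0$ then give
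\begin{equation}
g_i^*\geq0\qquad\text{and}\qquad\sum_ig_i(x)\geq\langle x_0,x\rangle\text{ for all }x\in X.\label{eq:normal}
\end{equation}
For $k\geq k_0$, put $u_i^k:=z_i^k+\rho_iy_i^k\in\partial g_i(y_i^k)$. Carrying out the minimization in $F_k$ gives
\begin{equation}
\alpha-F_k=D(u^k),\quad\text{where }D(u):=\frac{1}{2\mu}\Big\|x_0-\sum_iu_i\Big\|^2+\sum_ig_i^*(u_i).\label{eq:D}
\end{equation}
\end{rem}

\subsection{Convergence of Algorithm \ref{alg}}

We work under the following hypotheses.

\begin{assumption}\label{assu}\leavevmode
\begin{enumerate}
\item[(a)] For each $i$ there is a positive integer $\tau_i$ such that, among any $\tau_i$ consecutive blocks, at least one contains $i$.
\item[(b)] The system \eqref{eq:step} has a solution at every step.
\item[(c)] Either every block is a singleton, or $\sum_k(1+\|z^k\|^2)^{-1}=\infty$.
\end{enumerate}
\end{assumption}

Parts (b) and (c) are automatic for singleton blocks. Under \cite[Assumption 2.9]{Pan17}, with cycles of $\bar w$ steps, part (a) holds with $\tau_i=2\bar w-1$. The series in (c) then diverges because $\|z^k\|=O(\sqrt k)$.

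For $k\geq k_0$, our substitute for the duality gap is
\[
\Phi_k:=\tfrac12\|x^k\|^2+\sum_{i=1}^r\Big[g_i^*(u_i^k)-\tfrac{\rho_i}{2}\|y_i^k\|^2\Big].
\]

\begin{lem}\label{lem:step}(One step) For all $k>k_0$,
\[
\Phi_k\leq\Phi_{k-1}-\tfrac12\|d_k\|^2+\tfrac12\sum_{i\in S_k}\rho_i\|x^k-y_i^{k-1}\|^2.
\]
\end{lem}

\begin{proof}
Let $c_i^k$ be the $i$th bracket in $\Phi_k$. It changes only when $i\in S_k$. For such $i$, the Fenchel--Young equality and inequality give
\begin{align*}
c_i^k&=\langle z_i^k,x^k\rangle+\tfrac{\rho_i}{2}\|x^k\|^2-g_i(x^k),\\
c_i^{k-1}&\geq\langle z_i^{k-1}+\rho_iy_i^{k-1},x^k\rangle-g_i(x^k)-\tfrac{\rho_i}{2}\|y_i^{k-1}\|^2.
\end{align*}
Hence $c_i^k-c_i^{k-1}\leq\langle z_i^k-z_i^{k-1},x^k\rangle+\frac{\rho_i}{2}\|x^k-y_i^{k-1}\|^2$. Sum over $i\in S_k$, and use $\sum_i(z_i^k-z_i^{k-1})=-d_k$ together with $\|x^k\|^2-\|x^{k-1}\|^2=2\langle d_k,x^k\rangle-\|d_k\|^2$.
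\end{proof}

The next result reduces each of our three theorems to a summability estimate.

\begin{prop}\label{prop:summable}(Square summable steps suffice)
Consider a run of Algorithm \ref{alg} that uses every index and satisfies Assumption \ref{assu}(c). If $\sum_k(\|d_k\|^2+R_k)<\infty$, then the algorithm converges.
\end{prop}

\begin{proof}
Since $\sum_i\rho_i<1$, Lemma \ref{lem:step} gives $\Phi_k\leq\Phi_{k-1}+\|d_k\|^2+R_{k-1}$. From $\|y_i^k\|^2\leq(1+\mu)\|x^k\|^2+(1+\mu^{-1})\|y_i^k-x^k\|^2$, we also get
\begin{equation}
\Phi_k\geq\tfrac{\mu^2}{2}\|x^k\|^2+\sum_ig_i^*(u_i^k)-\mu^{-1}R_k.\label{eq:lower}
\end{equation}
Thus $\Phi_k$ is bounded below and its increases are summable. It therefore has a finite limit, and $\{x^k\}$ is bounded. We show that this limit is at most zero.

If all blocks are singletons, then $\|z^k-z^{k-1}\|=\|d_k\|$, so $\|z^k\|=O(\sqrt k)$ by the Cauchy--Schwarz inequality. Hence the series in Assumption \ref{assu}(c) diverges in either case. As $\sum_kR_k<\infty$, there is a subsequence along which $(1+\|z^k\|^2)R_k\to0$. We may assume that $x^k$ converges weakly to some $\hat x$ along it, and then so does each $y_i^k$.

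Using $g_i^*(u_i^k)=\langle u_i^k,y_i^k\rangle-g_i(y_i^k)$ and $\sum_iz_i^k=x_0-x^k$, we write
\begin{equation}
\begin{split}
\Phi_k={}&\sum_i\langle z_i^k,y_i^k-x^k\rangle+\Big[\langle x_0,x^k\rangle-\sum_ig_i(y_i^k)\Big]\\
&+\Big[\sum_i\tfrac{\rho_i}{2}\|y_i^k\|^2-\tfrac12\|x^k\|^2\Big].
\end{split}\label{eq:identity}
\end{equation}
Along the subsequence, the first sum is at most $\|z^k\|\sqrt{R_k}\to0$. By weak lower semicontinuity and \eqref{eq:normal}, the first bracket has upper limit at most $\langle x_0,\hat x\rangle-\sum_ig_i(\hat x)\leq0$. The second bracket equals $-\frac\mu2\|x^k\|^2+o(1)$. Hence $\lim_k\Phi_k\leq0$.

Now \eqref{eq:lower} gives $x^k\to0$ and $g_i^*(u_i^k)\to0$ for the whole sequence. Finally, $x_0-\sum_iu_i^k=x^k-\sum_i\rho_iy_i^k\to0$, so $D(u^k)\to0$.
\end{proof}

\begin{thm}\label{thm:general}(Arbitrary orders and blocks)
Suppose that Assumption \ref{assu} holds and that
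\[
\theta:=\sum_{i=1}^r\rho_i\tau_i<1.
\]
Then Algorithm \ref{alg} converges.
\end{thm}

\begin{proof}
For $k\geq k_0$, let
\[
Q_i^k:=\sum_{j=p(k,i)+1}^k\|d_j\|^2\qquad\text{and}\qquad L_k:=\Phi_k+\tfrac12\sum_i\rho_i\tau_iQ_i^k.
\]
Let $k>k_0$. If $i\notin S_k$, then $Q_i^k=Q_i^{k-1}+\|d_k\|^2$. If $i\in S_k$, then $Q_i^k=0$ and $x^k-y_i^{k-1}$ is a sum of at most $\tau_i$ steps, so
\[
\|x^k-y_i^{k-1}\|^2\leq\tau_i(Q_i^{k-1}+\|d_k\|^2).
\]
Lemma \ref{lem:step} therefore yields
\[
L_k\leq L_{k-1}-\tfrac{1-\theta}{2}\|d_k\|^2.
\]
Next, $y_i^k$ is $x^k$ minus at most $\tau_i-1$ steps, so $\|y_i^k\|^2\leq\tau_i(\|x^k\|^2+Q_i^k)$. With \eqref{eq:normal}, this gives $L_k\geq\frac{1-\theta}{2}\|x^k\|^2\geq0$. Hence $\sum_k\|d_k\|^2<\infty$. By Assumption \ref{assu}(a), $\sum_kR_k<\infty$ as well, and Proposition \ref{prop:summable} applies.
\end{proof}

\begin{rem}\label{rem:shqp}(SHQP and aggregation steps)
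Algorithm 2.1 of \cite{Pan17} carries an extra function $\delta_H$ with index $r+1$, where $H$ is a closed convex set containing $\operatorname{dom}\sum_ih_i$. When $r+1\in S_k$, the step uses a closed convex set $\tilde C\subset H$ that still contains this domain. Afterwards $H$ is replaced by a set that contains the domain and satisfies $\delta_H^*(z_{r+1}^k)=\delta_{\tilde C}^*(z_{r+1}^k)$. Steps are grouped into cycles of fixed length, each using every index. Between cycles, $H$ and the multipliers of the indicator functions may be changed, provided that the sum of these multipliers is kept and the sum of their support function values does not increase.

Theorem \ref{thm:general} holds for this scheme, with the series in (c) assumed to diverge over the ends of cycles and with $F_k$ evaluated there. To see this, put $\rho_{r+1}=0$ and $g_{r+1}=\delta_H$ for the current $H$. Then $g_{r+1}^*\geq0$, because $0\in H$. When $\rho_i=0$, Lemma \ref{lem:step} uses the old multiplier only through the Fenchel--Young inequality, which holds for every vector. For $i=r+1$ we need $\delta_H^*(z_{r+1}^{k-1})\geq\langle z_{r+1}^{k-1},x^k\rangle$ for the old $H$, and this holds since $x^k\in\tilde C\subset H$. The change between cycles neither moves $x^k$ nor increases $\Phi_k$. At the end of a cycle, every multiplier has been recomputed since the last such change, and $\delta_H^*(z_{r+1}^k)=\langle z_{r+1}^k,y_{r+1}^k\rangle$. So \eqref{eq:identity} holds there without the term $g_{r+1}(y_{r+1}^k)$. The proofs now go through with the subsequence chosen among the ends of cycles.
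\end{rem}

We next show that the condition $\theta<1$ is exact.

\begin{prop}\label{prop:sharp}(Failure when $\theta\geq1$)
Let $\rho_1,\dots,\rho_s\geq0$ and positive integers $\tau_1,\dots,\tau_s$ satisfy $\sum_i\rho_i<1\leq\sum_i\rho_i\tau_i$. There is an instance on $X=\mathbb{R}$, made of $s$ functions with these parameters and some further convex functions, with the following properties. All functions are finite valued, $z^0=0$, Assumption \ref{assu} holds, and $\{x^k\}$ is periodic and not constant.
\end{prop}

\begin{proof}
Lowering the $\rho_i$ if needed, assume that $\sum_i\rho_i\tau_i=1$. Let $T$ be a common multiple of the $\tau_i$. Take $x_0=0$, the functions $h_i(x)=-\frac{\rho_i}{2}x^2$ for $i\leq s$, and the convex functions $f_j(x)=|x-j|$ for $j=0,\dots,T$. Put
\[
c_j:=1-\sum_{i:\,\tau_i\mid j}\rho_i\tau_i\in[0,1],\qquad\text{so that }c_0=c_T=0.
\]
Let $x^k$ be the distance from $k$ to $2T\mathbb{Z}$. This sequence moves from $0$ to $T$ and back in unit steps. If $x^k=j$, let the $k$th block consist of $f_j$ and those $h_i$ with $\tau_i\mid k$, or equivalently $\tau_i\mid j$. Set the multiplier of each such $h_i$ to $h_i'(j)=-\rho_ij$. Set the multiplier of $f_j$ to $-c_j$ on an upward step and to $0$ on a downward step. Both values lie in $\partial f_j(j)=[-1,1]$.

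The turning times are multiples of every $\tau_i$. So on an upward step, the sum of the multipliers changes by $-\sum_{\tau_i\mid j}\rho_i\tau_i-c_j=-1$, and on a downward step it changes by $+1$. Thus \eqref{eq:step} holds for all $k$. The multipliers are bounded, and each $f_j$ is visited at least once every $2T$ steps.
\end{proof}

\section{The exact threshold for the cyclic order}

In this section $S_k=\{i\}$ with $i\equiv k\pmod r$, and $\rho_i=\rho$ for all $i$. Theorem \ref{thm:general} gives convergence for $\rho<1/r^2$. The regularity of the order allows more. Let
\[
\rho_*:=\sin^2\frac{\pi}{2r}.
\]
We have $r\rho_*=1$ for $r=2$, and $r\rho_*\leq\pi^2/(4r)<1$ for $r\geq3$. We first prove an inequality for sequences.

\begin{lem}\label{lem:seq}(Moving sums)
Let $\{d_k\}_{k\in\mathbb{Z}}\subset X$ be square summable, let $e_k:=d_k+d_{k-1}+\dots+d_{k-r+1}$, and let
\[
B_k:=(r-2)\|d_k\|^2+2\langle d_k,e_k\rangle-r\rho_*\|e_k\|^2.
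\]
Then $\sum_{k\in\mathbb{Z}}B_k\geq0$.
\end{lem}

\begin{proof}
Put $q=r-1$. We have
\[
B_k=q\|d_k\|^2-\|e_k-d_k\|^2+(1-r\rho_*)\|e_k\|^2,
\]
and $e_k-d_k$ is a sum of $q$ consecutive terms. The Fourier multiplier of a moving sum of length $l$ has modulus $|\sin lt/\sin t|$ at the frequency $2t$. Apply Parseval's identity in each coordinate of an orthonormal basis. It then suffices to show that
\[
\psi(t):=\frac{\sin^2qt-q\sin^2t}{\sin^2rt}\leq1-r\rho_*\quad\text{whenever }\sin rt\neq0.
\]
The numerator has derivative $2q\cos(rt)\sin((q-1)t)$. Using $\sin((q-1)t)\sin(rt)=\sin^2qt-\sin^2t$, we find
\[
\psi'(t)=\frac{2\cos rt}{\sin^3rt}\,\big(q^2\sin^2t-\sin^2qt\big).
\]
The last factor is nonnegative. So between two consecutive zeros of $\sin rt$, the function $\psi$ is largest at the midpoint, which is an odd multiple of $\pi/2r$. There $\sin^2rt=1$ and $\sin^2qt=\cos^2t$, so $\psi(t)=1-r\sin^2t\leq1-r\rho_*$.
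\end{proof}

\begin{thm}\label{thm:cyclic}(Cyclic order)
\begin{enumerate}
\item[(i)] If $\rho<\rho_*$, then Algorithm \ref{alg} in cyclic order converges.
\item[(ii)] There are $r$ functions on $\mathbb{R}^2$, each $\rho_*$-weakly convex, for which \eqref{eq:main} has a unique minimizer but the cyclic iterates $x^k$ have least period $2r$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of (i):} Set $d_k=0$ for $k\leq0$, and define $e_k$ and $B_k$ as in Lemma \ref{lem:seq}. Let $k>r$ and $S_k=\{i\}$. Then $x^k-y_i^{k-1}=x^k-x^{k-r}=e_k$ and $u_i^k-u_i^{k-1}=-d_k+\rho e_k$. Lemma \ref{lem:step} and the monotonicity of $\partial g_i$ give
\begin{equation}
2(\Phi_k-\Phi_{k-1})\leq-\|d_k\|^2+\rho\|e_k\|^2\quad\text{and}\quad0\leq-\langle d_k,e_k\rangle+\rho\|e_k\|^2.\label{eq:two}
\end{equation}
Choose $\epsilon>0$ with $(r+\epsilon)\rho\leq r\rho_*$, and put $a=r-2+\epsilon>0$. Adding $a$ times the first inequality to twice the second, we obtain
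\begin{equation}
2a(\Phi_k-\Phi_{k-1})\leq-\epsilon\|d_k\|^2-B_k.\label{eq:combined}
\end{equation}

We do not yet know that $\{d_k\}$ is square summable, so Lemma \ref{lem:seq} cannot be applied to it. Instead we stop the run at some step $n\geq r$ and continue it with the vectors $u_i^n$ frozen. Put $\bar x:=(x_0-\sum_iu_i^n)/\mu$. Let $\tilde x^k=x^k$ for $k\leq n$, and define $\tilde x^k$ for $k>n$ by
\begin{equation}
\tilde x^k-\rho\sum_{j=0}^{r-1}\tilde x^{k-j}=\mu\bar x.\label{eq:frozen}
\end{equation}
This equation also holds for $k=n$, by the definition of $u^n$. It can be rewritten as
\[
\tilde x^k-\bar x=\frac{\rho}{1-\rho}\sum_{j=1}^{r-1}(\tilde x^{k-j}-\bar x).
\]
Since $(r-1)\rho<1-\rho$, it follows that $\tilde x^k\to\bar x$ geometrically.

Define $\tilde d_k$, $\tilde e_k$ and $\tilde B_k$ from this sequence. Let $\tilde\Phi_k=\Phi_k$ for $r\leq k\leq n$, and
\[
\tilde\Phi_k:=\tfrac12\|\tilde x^k\|^2-\tfrac\rho2\sum_{j=0}^{r-1}\|\tilde x^{k-j}\|^2+\sum_ig_i^*(u_i^n)\quad\text{for }k\geq n.
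\]
The two definitions agree at $k=n$. For $k>n$, subtracting consecutive instances of \eqref{eq:frozen} gives $\tilde d_k=\rho\tilde e_k$. Therefore
\[
2(\tilde\Phi_k-\tilde\Phi_{k-1})=2\langle\tilde x^k,\tilde d_k-\rho\tilde e_k\rangle-\|\tilde d_k\|^2+\rho\|\tilde e_k\|^2=-\|\tilde d_k\|^2+\rho\|\tilde e_k\|^2.
\]
So both relations in \eqref{eq:two} hold with equality for the continuation, and \eqref{eq:combined} holds with tildes for every $k>r$. Moreover, $\tilde\Phi_k\to D(u^n)\geq0$.

Sum over $k>r$ and apply Lemma \ref{lem:seq} to $\{\tilde d_k\}$. We get
\[
\epsilon\sum_{k=r+1}^n\|d_k\|^2\leq2a\Phi_r-\sum_{k>r}\tilde B_k\leq2a\Phi_r+\sum_{k=1}^rB_k.
\]
The right side does not depend on $n$. Hence $\sum_k\|d_k\|^2<\infty$, so $\sum_kR_k<\infty$, and Proposition \ref{prop:summable} applies.

\textbf{Proof of (ii):} Identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $\omega=\exp(\pi\sqrt{-1}/r)$. Take $x_0=0$ and
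\[
h_i=\delta_{\mathbb{R}\omega^i}-\tfrac{\rho_*}{2}\|\cdot\|^2\quad\text{for }i=1,\dots,r.
\]
The only feasible point is $0$. For $k\in\mathbb{Z}$, let $x^k=\omega^k$ and $\zeta_k=\frac12(x^{k-1}-x^k)$. Start from $z_i^0=\zeta_{i-r}$, and let $\zeta_k$ be the multiplier produced at step $k$. The sum of the multipliers after step $k$ is
\[
\sum_{l=k-r+1}^k\zeta_l=\tfrac12(x^{k-r}-x^k)=-x^k.
\]
Also, $\langle\zeta_k+\rho_*x^k,x^k\rangle=\frac12(\cos\frac\pi r-1)+\rho_*=0$. So $\zeta_k+\rho_*x^k$ is normal to the line $\mathbb{R}\omega^k$, which means that $\zeta_k\in\partial h_i(x^k)$ for $i\equiv k\pmod r$. Thus \eqref{eq:step} holds at every step, and by \eqref{eq:single} this is the only possible run.
\end{proof}

\begin{rem}(On the example)
For $r\geq3$, the example in (ii) satisfies (A1), and $z=0$ is a vector of optimal multipliers. The failure is therefore due neither to a lack of strong convexity nor to a lack of dual solutions. To start from zero multipliers, replace $h_i$ by $h_i-\langle z_i^0,\cdot\rangle$ and $x_0$ by $x^0$. The iterates $x^k$ do not change.
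\end{rem}

\section{Almost sure convergence in random order}

In this section $S_k=\{i_k\}$, where the $i_k$ are independent and uniform on $\{1,\dots,r\}$, and $z^0$ is deterministic. Again $\rho_i=\rho$ for all $i$, so (A1) reads $\rho<1/r$. This bound cannot be relaxed: if $h_i=-\frac{1}{2r}\|\cdot\|^2$ and $x_0\neq0$, then \eqref{eq:main} is unbounded below.

Let $\E_k$ denote expectation conditional on $i_1,\dots,i_k$. All random variables below take finitely many values. The step that would follow step $k$ if index $i$ were drawn produces
\begin{equation}
\hat x_i^k:=\prox_{h_i}(x^k+z_i^k),\qquad\hat u_i^k:=z_i^k+x^k-(1-\rho)\hat x_i^k\in\partial g_i(\hat x_i^k).\label{eq:virtual}
\end{equation}
With the normalization of Remark \ref{rem:normal}, define the nonnegative quantities
\[
\Gamma(u):=\sum_ig_i^*(u_i),\qquad\Gamma_k:=\Gamma(\hat u^k),\qquad V_k(u):=\tfrac r2\|z^k-u\|^2+r(\tfrac12-\rho)\|x^k\|^2.
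\]

\begin{lem}\label{lem:evi}(Expected progress)
If $u\in X^r$ depends only on $i_1,\dots,i_k$ and $\Gamma(u)<\infty$, then
\[
\Gamma_k-\Gamma(u)+\mu\|x^k\|^2-\Big\langle x_0-\sum_iu_i,\,x^k\Big\rangle\leq V_k(u)-\E_kV_{k+1}(u).
\]
\end{lem}

\begin{proof}
If $i_{k+1}=i$, expanding the squares with \eqref{eq:single} gives
\[
\tfrac1r\big[V_{k+1}(u)-V_k(u)\big]=\langle z_i^k-u_i,x^k\rangle+\rho\|x^k\|^2-\langle\hat u_i^k-u_i,\hat x_i^k\rangle.
\]
Since $\hat x_i^k\in\partial g_i^*(\hat u_i^k)$, we have $\langle\hat u_i^k-u_i,\hat x_i^k\rangle\geq g_i^*(\hat u_i^k)-g_i^*(u_i)$. Sum over $i$ and use $\sum_iz_i^k=x_0-x^k$.
\end{proof}

\begin{thm}\label{thm:random}(Random order)
If $\rho<1/r$, then Algorithm \ref{alg} in uniformly random order converges almost surely.
\end{thm}

\begin{proof}
\textbf{Step 1: The averages of $\Theta_k:=\E[\Gamma_k+\|x^k\|^2]$ tend to zero.}

We first note that $\inf D=0$. Indeed, apply Theorem \ref{thm:general} in cyclic order to the convex functions $g_i/\mu$ with center $x_0/\mu$. That problem has the minimizer $0$, and its function \eqref{eq:D} is $v\mapsto D(\mu v)/\mu$.

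Now take a deterministic $u$ in Lemma \ref{lem:evi}, and use $\langle w,x\rangle\leq\frac\mu2\|x\|^2+\frac1{2\mu}\|w\|^2$. Summing over $k$ gives
\[
\frac1N\sum_{k=0}^{N-1}\E\big[\Gamma_k+\tfrac\mu2\|x^k\|^2\big]\leq\frac{V_0(u)}{N}+D(u).
\]
Let $N\to\infty$, and then take the infimum over $u$.

\textbf{Step 2: We have $\sum_k\E\|d_k\|^2<\infty$.}

Put $\kappa:=r(1-\rho)$, and fix an integer $M\geq2$ so large that
\begin{equation}
\tfrac{\mu}{12}(M-1)>\kappa(1+\sqrt M)+r^2.\label{eq:M}
\end{equation}
By Step 1, there are infinitely many $N$ with $\sum_{k=N}^{N+2M}\Theta_k\leq1$. We consider only such $N$, and constants in $O(\cdot)$ may depend on everything except $N$. In particular, a fixed combination of the $\Theta_k$ with $k\in[0,2M]\cup[N,N+2M]$ is $O(1)$. This covers all the end terms that arise below when we telescope or shift a sum. Define
\[
s_j:=\sum_{m=0}^{N-1}\E\|x^{m+j}-x^m\|^2\qquad\text{and}\qquad s:=\max_{1\leq j\leq M}s_j.
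\]

Let $b_m:=\E_md_{m+1}=\frac1r\sum_i(\hat x_i^m-x^m)$, so that $\E\|b_m\|^2\leq\E\|d_{m+1}\|^2$. By \eqref{eq:virtual},
\[
x_0-\sum_i\hat u_i^m=\mu x^m+\kappa b_m.
\]
Apply Lemma \ref{lem:evi} with $u=\hat u^m$ for $k=m,\dots,m+M-1$, and sum over these $k$ and over $m=0,\dots,N-1$. The terms $\Gamma_k-\Gamma_m$ telescope, and
\[
2\langle x^k-x^m,x^k\rangle=\|x^k-x^m\|^2+\|x^k\|^2-\|x^m\|^2.
\]
We obtain
\begin{equation}
\frac\mu2\sum_{j=0}^{M-1}s_j\leq I_1+\kappa I_2+O(1),\label{eq:master}
\end{equation}
where
\[
I_1:=\sum_{m=0}^{N-1}\E\big[V_m(\hat u^m)-V_{m+M}(\hat u^m)\big],\qquad I_2:=\sum_{m=0}^{N-1}\sum_{j=0}^{M-1}\E\langle b_m,x^{m+j}\rangle.
\]

To bound $I_1$, write $\hat u_i^m=w_i+\rho x^m$ with $w_i=z_i^m-(1-\rho)(\hat x_i^m-x^m)$. Then $\|z^m-w\|^2\leq r\,\E_m\|d_{m+1}\|^2$. For $n=m+M$, we have $\sum_i(z_i^m-z_i^n)=x^n-x^m$, so
\begin{align*}
V_m(\hat u^m)-V_n(\hat u^m)={}&\tfrac r2\big(\|z^m-w\|^2-\|z^n-w\|^2\big)+\tfrac{r\rho}{2}\|x^n-x^m\|^2\\
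&+\tfrac\kappa2\big(\|x^m\|^2-\|x^n\|^2\big).
\end{align*}
Hence
\begin{equation}
I_1\leq\tfrac{r^2}{2}s_1+\tfrac12s_M+O(1)\leq r^2s+O(1).\label{eq:I1}
\end{equation}

To bound $I_2$, let $\beta_l:=b_l+\dots+b_{l+M-1}$. Regrouping the terms gives
\[
I_2=\sum_{l=0}^{N-1}\E\langle\beta_l,x^l\rangle+\sum_{l=0}^{N-1}\E\langle\beta_l,x^{l+M-1}-x^l\rangle+O(1).
\]
We have $\beta_l=x^{l+M}-x^l-\xi_l$, where $\xi_l:=\sum_{m=l}^{l+M-1}(d_{m+1}-b_m)$ is a sum of martingale differences. Thus $\E_l\xi_l=0$ and
\[
\sum_{l=0}^{N-1}\E\|\xi_l\|^2\leq Ms_1+O(1).
\]
It follows that
\[
\E\langle\beta_l,x^l\rangle=\E\langle x^{l+M}-x^l,x^l\rangle\leq\tfrac12\E\big[\|x^{l+M}\|^2-\|x^l\|^2\big],
\]
and the right side telescopes. The Cauchy--Schwarz inequality applied to the second sum in $I_2$ now gives
\begin{equation}
I_2\leq\Big(\sqrt{s_M}+\sqrt{Ms_1+O(1)}\Big)\sqrt{s_{M-1}}+O(1)\leq(1+\sqrt M)s+O(1+\sqrt s).\label{eq:I2}
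\end{equation}

It remains to bound the left side of \eqref{eq:master} from below. For $1\leq j\leq M$ and $1\leq l\leq M-1$, inserting $x^{m+l}$ between $x^{m+j}$ and $x^m$ gives $s_j\leq2s_{|j-l|}+2s_l+O(1)$. As $l$ varies, $|j-l|$ stays in $\{0,\dots,M-1\}$ and takes each value at most twice. Summing over $l$ and maximizing over $j$, we get
\begin{equation}
(M-1)s\leq6\sum_{l=0}^{M-1}s_l+O(1).\label{eq:subadd}
\end{equation}
Combining \eqref{eq:master}--\eqref{eq:subadd} yields
\[
\tfrac{\mu}{12}(M-1)s\leq\big[\kappa(1+\sqrt M)+r^2\big]s+O(1+\sqrt s).
\]
By \eqref{eq:M}, $s$ is bounded over the infinitely many $N$ under consideration. Since $s\geq s_1=\sum_{k=1}^N\E\|d_k\|^2$, Step 2 follows.

\textbf{Step 3: Conclusion.}

We have
\begin{align*}
R_{k+1}&=\sum_{i\neq i_{k+1}}\|y_i^k-x^k-d_{k+1}\|^2\\
&\leq\big(1+\tfrac1r\big)\sum_{i\neq i_{k+1}}\|y_i^k-x^k\|^2+(r-1)(r+1)\|d_{k+1}\|^2.
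\end{align*}
Taking expectations gives $\E R_{k+1}\leq(1-r^{-2})\E R_k+r^2\E\|d_{k+1}\|^2$. So $\sum_k\E R_k<\infty$ by Step 2. Therefore, almost surely, every index is used and $\sum_k(\|d_k\|^2+R_k)<\infty$. Proposition \ref{prop:summable} applies to every such run.
\end{proof}

\begin{rem}(Size of a proximal parameter)
Suppose the $h_i$ are $\rho$-weakly convex with $\rho>0$, and Dykstra's splitting is applied to the functions $\gamma h_i$ in order to compute $\prox_{\gamma\sum_ih_i}$, for instance inside a proximal point method. Theorems \ref{thm:cyclic} and \ref{thm:random} show that convergence is guaranteed exactly for $\gamma<\sin^2(\pi/2r)/\rho$ in cyclic order, and exactly for $\gamma<1/(r\rho)$ in random order.
\end{rem}

\end{document}
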